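# Dimension-Free Query Bounds for Reachability in Absorbing Markov Decision Processes with Lipschitz Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grover, Křetínský, Meggendorfer and Weininger gave an anytime algorithm for reachability in Markov decision processes (MDP) with uncountable state and action spaces. Their analysis leaves open how many state-action pairs must be inspected and how to find them.

We address both questions for MDP on arbitrary totally bounded metric spaces. We assume that transitions are Lipschitz in total variation, with a known bound on the constant, and that every strategy is absorbed within $H$ expected steps. Let $\Gamma_\lambda(\varepsilon)$ be the largest number of centres that a *single* strategy needs to quantize its paths with error $\lambda\cdot(\varepsilon+\text{its regret})$. We give a randomized algorithm whose bounds are always correct and which reaches precision $\varepsilon$ after an expected $O(\Gamma_{1/4000}(\varepsilon)\log(2H/\varepsilon))$ queries. The hidden constant is absolute, so it does not depend on the dimension.

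Conversely, suppose that the Lipschitz bound is not tight and the non-terminal values are bounded away from $1$. Then every always-correct algorithm needs $\Gamma_\lambda(\varepsilon)$ queries on that same MDP, where $\lambda$ depends only on these two margins. Some change of $\lambda$ between the two bounds is unavoidable. For finite absorbing MDP, we also obtain a constant-factor bicriteria approximation of the smallest core.

## 1 Introduction

An algorithm that verifies an uncountable MDP can inspect only finitely many of its transitions. Grover et al. [12] showed that this suffices for unbounded reachability if the value function has a known Lipschitz constant and every strategy is eventually absorbed. Their algorithm stores bounds at sampled state-action pairs and extrapolates them to all other pairs. A sampling rule, subject only to a fairness condition, chooses the pairs.

A main motivation for this design is to avoid gridding the whole space. Regions that are unlikely, or that only poor strategies visit, should need little attention. The same idea underlies bounded real-time dynamic programming (BRTDP) and partial exploration of finite MDP [15, 6, 13]. However, [12] proves no bound on the number of samples, and its sampling rules are heuristics. We therefore ask:

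*How much of a given MDP must be inspected to certify its value, and can one sampling rule find that part on every MDP?*

The obvious rules have large overheads. Storing every pair of a simulated path can cost a factor of the horizon. Refining a fixed hierarchy of cells can cost a factor exponential in the dimension, even when the relevant set is one small cluster (Example 9).

Our rule simulates an optimistic strategy and stores the current pair only *with probability equal to its distance from the pairs already stored*. Otherwise it continues from the nearest stored pair.

**Our Contribution.** We consider MDP whose transitions are Lipschitz in total variation and whose expected absorption time is at most $H$.

- **Section 3:** We define the *exploration number* $\Gamma_\lambda(\varepsilon)$. Given margins in the Lipschitz bound and in the values, it bounds from below the queries of every always-correct algorithm, including one designed for the MDP at hand.
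- **Section 4:** One algorithm needs an expected $O(\Gamma_{1/4000}(\varepsilon)\log(2H/\varepsilon))$ queries. For Markov chains with a non-tight Lipschitz bound, this is within a logarithmic factor of the best tailored algorithm run at a proportionally finer precision, regardless of the dimension. For MDP in $\mathbb R^D$ with both margins, it is within a factor $O(\log(2/\varepsilon))$ at equal precision, with an instance-dependent constant.
- **Section 5:** We derive consequences for cores and for discretization. We also show that neither the change of $\lambda$ nor the continuity of transitions can simply be dropped.

**Related work.** Error bounds for uniform and adaptive grids over the state space are given in [1, 18]. In episodic reinforcement learning, adaptive discretization has guarantees in terms of the zooming dimension [8, 17]. That quantity counts near-optimal pairs whether or not they are likely to be visited. Visitation probabilities do enter the instance-dependent bounds for discounted tree search [7] and for finite episodic MDP [19]. With a simulator and a permitted failure probability, continuity in total variation can give a dimension-independent accuracy exponent for discounted problems [20]. Like [12], we require bounds that are certainly correct.

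The closest comparisons with all certifying algorithms that we know concern A\* [9], univariate Lipschitz integration [4], and Lipschitz optimization [3]. The last is the one-step case of our problem, and its upper and lower bounds differ by a factor exponential in the dimension. Our lower bound uses its idea of perturbing an instance whose Lipschitz bound is not tight.

For finite MDP, Křetínský and Meggendorfer [13] introduced cores, proved that minimizing them is NP-hard, and gave a heuristic without a size guarantee. The hardness extends to Markov chains [2].

We borrow three further techniques. The randomized storage rule and the decomposition into rings come from Meyerson's online facility location algorithm [16]. Charging backups to the total decrease of an upper bound appears in the analysis of RTDP by Efroni et al. [10]. The rounding in Lemma 5 is the filtering method of Lin and Vitter [14].

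## 2 Preliminaries

An MDP $\mathcal M=(S,Act,Av,\Delta)$ has standard Borel state and action spaces, non-empty sets $Av(s)$ of available actions, and a Borel transition kernel $\Delta$. We fix disjoint non-empty Borel sets $T$ (target) and $R$ (sink), and an initial state $s_0\notin T\cup R$. The process stops in $T\cup R$. A *Markov chain* has one action per state.

The set of *pairs* is $P=\{(s,a)\mid s\notin T\cup R,\ a\in Av(s)\}$. It is Borel and carries a metric $d$ that generates its Borel sets. We assume that $P$ is totally bounded, as it is for the compact spaces of [12]. We write $d(p,X)=\inf_{x\in X}d(p,x)$, with $d(p,\emptyset)=\infty$.

For probability measures, let $\mu\langle g\rangle=\int g\,d\mu$ and $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$. If $g$ takes values in $[0,b]$, then
$$|\mu\langle g\rangle-\nu\langle g\rangle|\le b\,\|\mu-\nu\|. \tag{1}$$

Strategies are randomized, history-dependent and universally measurable. We allow an initial random choice among finitely many strategies. The *value* is $V(s)=\sup_\pi\Pr_s^\pi[\Diamond T]$, and we set $Q(p)=\Delta(p)\langle V\rangle$. Thus $V=1$ on $T$, $V=0$ on $R$, and $V(s)=\sup_aQ(s,a)$ elsewhere. More generally, optimal values for non-negative total rewards are universally measurable and satisfy the Bellman equation [5, Ch. 9].

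Paths start in $s_0$ unless stated otherwise, and $p_1,p_2,\dots$ are the pairs they use. The *regret* of a strategy is
$$\operatorname{reg}(\pi)=V(s_0)-\Pr\nolimits^\pi[\Diamond T].$$
Given $\varepsilon\in(0,1]$, the task is to return $(l,u)$ with $l\le V(s_0)\le u$ and $u-l<\varepsilon$. Logarithms are binary.

## 3 A Lower Bound for Individual Instances

### 3.1 Assumptions

We scale $d$ so that the Lipschitz bound supplied to the algorithm is $1$.

**C: Value Continuity.** $Q$ is $1$-Lipschitz.

**D: Absorption.** There is $H<\infty$ such that, from every state and under every strategy, the expected number of steps until $T\cup R$ is at most $H$.

**E: Transition Continuity.** There is $\rho\le1$ such that $\|\Delta(p)-\Delta(q)\|\le\rho\,d(p,q)$ for all $p,q\in P$.

Assumption **C** comes from [12], and **D** is a quantitative form of the absorption assumption made there. Assumption **E** is the usual hypothesis behind gridding [1, 18], and it implies **C** by (1). It holds for finite MDP with the discrete metric and, after scaling, for Lipschitz dynamics with non-degenerate additive Gaussian noise. Our algorithm will know neither $H$ nor $\rho$.

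An algorithm knows everything about $\mathcal M$ except $\Delta$. A *query* at $p$ reveals the entire measure $\Delta(p)$. The algorithm is *sound* if every answer it returns is correct, for all its random choices and all kernels satisfying **D** and **E**.

Let $\operatorname{Opt}(\varepsilon)$ be the least number of distinct pairs queried in any terminating run of any sound algorithm on $\mathcal M$. This benchmark includes every sampling rule for [12], even one that guesses the best pairs in advance.

### 3.2 Assumptions Applied: The Exploration Number

For measurable $f\colon P\to[0,\infty]$, define the *escape cost*
$$\operatorname{esc}^\pi(f)=\mathbb E^\pi\Big[\min\Big\{1,\sum\nolimits_i f(p_i)\Big\}\Big].$$
It is monotone and subadditive in $f$, and $\operatorname{esc}^\pi(cf)\le c\operatorname{esc}^\pi(f)$ for $c\ge1$. For a set $X$ of pairs, we abbreviate $\operatorname{esc}^\pi(X)=\operatorname{esc}^\pi(d(\cdot,X))$.

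**Definition 1.** For $\lambda>0$, the *exploration number* of $\mathcal M$ is
$$\Gamma_\lambda(\varepsilon)=\sup_\pi\ \min\big\{\,|X| : X\subseteq P,\ \operatorname{esc}^\pi(X)\le\lambda\,(\varepsilon+\operatorname{reg}(\pi))\big\}.$$

Without the truncation at $1$, the escape cost is the $k$-median cost of the occupation measure of $\pi$. Each strategy may choose its own centres, and a worse strategy may use coarser ones. Under **D**, the number is finite, since any $(\lambda\varepsilon/H)$-net of $P$ is feasible. It can be far smaller than such a net, because it depends only on the pairs that strategies actually visit.

**Theorem 2.** *Assume **D**, and **E** with $\rho<1$. Suppose that either $Q\le1-\eta$ on $P$ for some $\eta>0$, or $\mathcal M$ is a Markov chain and $\eta=1$. Put $\lambda_1=2/(\eta(1-\rho))$. The set $X$ queried in any terminating run of a sound algorithm satisfies*
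$$\operatorname{esc}^\pi(X)\le\lambda_1(\varepsilon+\operatorname{reg}(\pi))\quad\text{for all }\pi.$$
*In particular, $\operatorname{Opt}(\varepsilon)\ge\Gamma_{\lambda_1}(\varepsilon)$.*

*Proof sketch.* Let each pair jump to the target with probability proportional to its distance from $X$. The margin $1-\rho$ keeps the kernel Lipschitz, and the algorithm cannot notice the change. Hence no strategy can gain more than $\varepsilon$ plus its regret. The full proof is in Appendix A.1. ∎

## 4 A Dimension-Free Upper Bound

### 4.1 Assumptions

To execute the algorithm, we need operations similar to those of [12].

**A: Basic Operations.** We can evaluate and compare distances and decide membership in $T$ and $R$. For the functions $L$ and $U$ below, we can approximate suprema over $Av(s)$, find nearly maximizing actions, and approximate integrals against a queried $\Delta(p)$. We can also sample from a queried $\Delta(p)$. All choices are made measurably.

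### 4.2 Assumptions Applied: The Anytime Algorithm

The algorithm stores a finite set $X\subseteq P$ and numbers $\widehat L(x),\widehat U(x)$ for $x\in X$. It extrapolates them by
$$L(p)=\max\Big\{0,\ \max_{x\in X}\big(\widehat L(x)-d(p,x)\big)\Big\},\qquad U(p)=\min\Big\{2,\ \min_{x\in X}\big(\widehat U(x)+3d(p,x)\big)\Big\}.$$
For empty $X$, these are $0$ and $2$. On states, both functions are $1$ on $T$, $0$ on $R$, and the supremum over available actions elsewhere.

**Algorithm 1.**

```
 1  X ← ∅;  t ← 1
 2  loop
 3     compute l ∈ [L(s₀) − ε/8, L(s₀)] and u ∈ [U(s₀), U(s₀) + ε/8]
 4     if u − l < ε then return (l, u)
 5     s ← s₀                                          ▷ start a trial
 6     while s ∉ T ∪ R do                              ▷ one step
 7        β ← 1/(5t²);  t ← t + 1
 8        choose a ∈ Av(s) with U(s,a) ≥ U(s) − β;  p ← (s,a)
 9        with probability min{1, d(p,X)}:
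10           add p to X;  L̂(p) ← 0;  Û(p) ← 2;  end the trial
11        y ← a point of X nearest to p
12        compute l' ∈ [Δ(y)⟨L⟩ − β, Δ(y)⟨L⟩]
              and u' ∈ [Δ(y)⟨U⟩ + β, Δ(y)⟨U⟩ + 2β]
13        L̂(y) ← max{L̂(y), l'};  Û(y) ← min{Û(y), u'}
14        draw s from Δ(y)
```

Only pairs in $X$ are queried. The precision $\varepsilon$ enters only the stopping test, so a single run serves all precisions.

The slope $3$ and the cap $2$ make $U$ larger than correctness requires. This overshoot forces the lower bound to be accurate wherever the upper bound is, so we only need to analyse $U$.

**Lemma 3.** *Under **C**, at all times and in all states, $L\le V\le U$ and $U-L\le2(U-V)$.*

The next lemma says that the algorithm competes with every sufficiently accurate discretization, including one chosen with full knowledge of the MDP. The *mesh* of a partition of $P$ is the function
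$$m(p)=\min\{1,\ \text{diameter of the cell containing }p\}.$$

**Lemma 4.** *Assume **D** and **E**. Suppose that a partition of $P$ into $N$ Borel cells satisfies*
$$\operatorname{esc}^\pi(m)\le(\varepsilon+\operatorname{reg}(\pi))/224\quad\text{for all }\pi. \tag{2}$$
*Then, in expectation, Algorithm 1 stores at most $24N+3$ pairs and makes at most $(16H/\varepsilon)(24N+3)$ steps.*

Condition (2) asks for one partition that serves all strategies, while Definition 1 treats strategies separately. Exchanging these quantifiers is cheap in every metric space.

**Lemma 5.** *Under **D**, some partition satisfying (2) has at most $2\,\Gamma_{1/4000}(\varepsilon)\lceil\log(20000H/\varepsilon)\rceil+1$ cells.*

**Theorem 6.** *Under **A** and **C**, every answer of Algorithm 1 is correct. If **D** and **E** hold, the algorithm terminates almost surely, and its expected number of queries is at most*
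$$48\,\Gamma_{1/4000}(\varepsilon)\,\big\lceil\log(20000H/\varepsilon)\big\rceil+27.$$
*Its expected number of steps is at most $16H/\varepsilon$ times this bound.*

*Proof sketch.* The theorem is the combination of Lemmas 3–5, which are proved in Appendices A.2–A.4.

For Lemma 4, the partition yields a function $W$ that is close to $V$ at $s_0$ and has Bellman slack proportional to the mesh. We follow $U-W$ along a trial. Once a cell contains a stored pair, the slack pays for moving to the nearest stored pair, for storing a new pair, and for all later decreases of that pair's upper bound. Only the first pair stored in each cell is unpaid.

For Lemma 5, a minimax argument gives a random set of centres that serves all strategies. We round it to a fixed set and use rings around the centres as cells. ∎

Together with Theorem 2, this gives direct comparisons with the best tailored algorithm. They are proved in Appendix A.5.

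**Corollary 7.** *Assume **A**, **D**, and **E** with $\rho<1$.*

*(a) On a Markov chain, the expected number of queries of Algorithm 1 is at most*
$$c\cdot\operatorname{Opt}\big((1-\rho)\varepsilon/8000\big)\cdot\log(2H/\varepsilon),$$
*where $c$ is an absolute constant.*

*(b) If $P$ is a bounded subset of a finite-dimensional normed space and $\sup_PQ<1$, it is at most $c_{\mathcal M}\operatorname{Opt}(\varepsilon)\log(2/\varepsilon)$, where $c_{\mathcal M}$ depends on the MDP but not on $\varepsilon$.*

## 5 Discussion

### 5.1 Finite Systems and Discretization

Equip a finite MDP with the discrete metric. Then **E** holds, and $\operatorname{esc}^\pi(X)$ is the probability that $\pi$ uses a pair outside $X$. Call $X$ an *$\varepsilon$-core* if this probability is below $\varepsilon$ for all $\pi$. This is the notion of [13], with pairs counted in place of states.

**Corollary 8.** *Let a finite MDP satisfy **D** and have an $(\varepsilon/224)$-core of $n$ pairs. Then Algorithm 1 makes at most $24n+27$ queries in expectation. Moreover, an $\varepsilon$-core of expected size at most $24n+27$ can be computed without querying any pair outside it.*

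*Proof.* Apply Lemma 4 to the partition consisting of the $n$ singletons of the core and one remaining cell.

For the second claim, first declare all terminal states to be sinks and add an unreachable target, so that the value is $0$. Run the algorithm and let $X$ be its final set. The same run is possible on the MDP in which every pair outside $X$ leads to the target. By correctness, that MDP has value below $\varepsilon$. This value is the maximal probability of using a pair outside $X$. ∎

In continuous spaces, Grover et al. [12] argue that extrapolation has an advantage over grids because information crosses cell boundaries. The advantage can be exponential. Write $\lambda_0=1/4000$.

**Example 9.** Let $B$ be the Euclidean unit ball in $\mathbb R^D$ and let $\varepsilon\le1/2$. Fix any finitely branching tree of Borel cells with root $B$, in which children partition their parent and each point lies in arbitrarily small cells. The topmost cells $A_i$ of diameter at most $2\varepsilon$ partition $B$.

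Put $r=\lambda_0\varepsilon$. The isodiametric inequality gives $\operatorname{vol}(A_i)\le\varepsilon^D\operatorname{vol}(B)$. The Brunn–Minkowski inequality then gives
$$\operatorname{vol}(A_i+rB)\ge(1+\lambda_0)^D\operatorname{vol}(A_i).$$
All these sets lie in $(1+r)B$. Hence some point $x$ lies in $n$ of them, where
$$n\ge\Big(\frac{1+\lambda_0}{1+\lambda_0/2}\Big)^D=2^{\Omega(D)}.$$
In each of these $n$ cells, choose a point within distance $r$ of $x$. Projecting $x$ onto $B$ does not increase these distances, so assume $x\in B$.

Let $s_0$ be an extra state at distance $2$ from all points of $B$. It moves uniformly to the $n$ chosen points, and every state of $B$ moves to the target or the sink by a fair coin. Then **D** and **E** hold with $H=2$, and $\{s_0,x\}$ shows that $\Gamma_{\lambda_0}(\varepsilon)\le2$. Algorithm 1 thus needs an expected $O(\log(2/\varepsilon))$ queries.

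Now take any partition into cells of the tree for which the successor of $s_0$ lies in a cell of expected diameter at most $\varepsilon$. At least half of the $n$ points lie in cells of diameter at most $2\varepsilon$. These cells are distinct, so there are $2^{\Omega(D)}$ of them.

### 5.2 Limits of the Results

**The parameter $\lambda$ must change.** Take one non-terminal state with actions $a_0,\dots,a_n$, each of which stops the process at once. The actions $a_1,\dots,a_n$ have mutual distance $1/4$ and distance $1$ from $a_0$. The success probability is $5/8$ for $a_0$, $3/8$ for one hidden action $a_c$, and $1/2$ for the others. Thus $H=1$, $\rho=1/2$ and $\eta=3/8$.

Querying $a_0$ and $a_c$ proves that the value is $5/8$. Hence $\Gamma_{\lambda_1}\le\operatorname{Opt}\le2$ at every precision. For $\varepsilon=1/8$, a sound algorithm must query $a_c$, since its success probability could otherwise be $3/4$. For some $c$, this takes at least $(n+1)/2$ queries in expectation. So no algorithm achieves the bound of Theorem 6 with $\lambda_1$ in place of $\lambda_0$, and Corollary 7(a) does not extend to all MDP.

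**Value continuity is not enough.** Take a Markov chain with non-terminal states $s_0,\dots,s_n$ at mutual distance $\lambda_0\varepsilon/(n+1)$, where $\varepsilon\le1/2$. One hidden state $s_c\ne s_0$ moves to the target or the sink by a fair coin. Every other state moves uniformly to $s_1,\dots,s_n$. Then $H=n+1$ and $\Gamma_{\lambda_0}(\varepsilon)=1$.

Assumption **C** holds for any bias of the coin, since $Q$ is constant and equal to that bias. An algorithm that is correct under **C** and **D** must therefore find $s_c$. For some $c$, this takes $\Omega(H)$ expected queries. Hence **E** cannot be omitted from the query bound.

## 6 Conclusion

For absorbing MDP with transitions that are Lipschitz in total variation, one sampling rule certifies the value at nearly the cost of quantizing the hardest single strategy. The overhead is logarithmic in horizon and precision and does not depend on the dimension. Under the margins of Theorem 2, the same quantity at a coarser scale is a lower bound for every sound algorithm.

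We have not optimized the constants, and we do not know whether the logarithmic factor is necessary. The lower bound concerns certain guarantees and does not apply to methods that may fail with small probability.

## A Technical Proofs

We use the following coupling twice. Given a Borel function $k\colon P\to[0,1]$, run a strategy in $\mathcal M$ and *mark* step $i$ with probability $k(p_i)$, using independent coins. Cutting the path at the first mark gives the process that is stopped at each pair $p$ with probability $k(p)$.

Given the path, some step is marked with probability $1-\prod_i(1-k(p_i))$. The union bound and the inequality $1-e^{-x}\ge\frac12\min\{1,x\}$ give
$$\tfrac12\operatorname{esc}^\pi(k)\le\Pr\nolimits^\pi[\text{mark}]\le\operatorname{esc}^\pi(k). \tag{3}$$

### A.1 Proof of Theorem 2

Put $k(p)=\min\{1,(1-\rho)d(p,X)\}$. Choose a state $\top\in T$ and define
$$\Delta^+(p)=(1-k(p))\Delta(p)+k(p)\delta_\top .$$
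This kernel satisfies **D**. It also satisfies **E**, because
$$\|\Delta^+(p)-\Delta^+(q)\|\le\|\Delta(p)-\Delta(q)\|+|k(p)-k(q)|\le d(p,q).$$
It agrees with $\Delta$ on $X$, so the same random choices produce the same run and the same answer. By soundness, its value satisfies $V^+(s_0)<V(s_0)+\varepsilon$.

Fix $\pi$. Its success probability under $\Delta^+$ is
$$\Pr\nolimits^\pi[\Diamond T]+\Pr\nolimits^\pi[\text{mark and }\Diamond R].$$
Suppose that $Q\le1-\eta$. Given the history up to the first marked pair $p$, the original path ends in $R$ with probability at least $1-Q(p)\ge\eta$. Therefore
$$\eta\Pr\nolimits^\pi[\text{mark}]\le\varepsilon+\operatorname{reg}(\pi). \tag{4}$$

For a Markov chain, define $\Delta^-$ in the same way, with a sink state in place of $\top$. Both $V^+(s_0)$ and $V^-(s_0)$ lie in the returned interval, and their difference is $\Pr[\text{mark}]$. So (4) holds with $\eta=1$.

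Finally, (3) gives $\Pr^\pi[\text{mark}]\ge\frac12(1-\rho)\operatorname{esc}^\pi(X)$. Combining this with (4) proves the theorem. ∎

### A.2 Proof of Lemma 3

We maintain the invariant
$$\widehat L(x)\le Q(x),\qquad \widehat L(x)+\widehat U(x)\ge2Q(x)\qquad(x\in X). \tag{5}$$
It holds for a newly stored pair, whose bounds are $0$ and $2$.

Assume (5). Then $L\le Q$ on $P$ by **C**. If $U(p)=2$, then $L(p)+U(p)\ge2Q(p)$ is immediate. Otherwise, let $x$ attain the minimum defining $U(p)$. Then
$$L(p)+U(p)\ge\widehat L(x)+\widehat U(x)+2d(p,x)\ge2\big(Q(x)+d(p,x)\big)\ge2Q(p).$$
Taking suprema over actions gives $L\le V$ and $L+U\ge2V$ on states. These two inequalities imply both claims of the lemma.

They also show that Line 12 yields $l'\le Q(y)$ and $l'+u'\ge2Q(y)$. Line 13 preserves (5), since
$$\max\{\widehat L(y),l'\}+\min\{\widehat U(y),u'\}\ge\min\{\widehat L(y)+\widehat U(y),\ l'+u'\}.\qquad∎$$

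### A.3 Proof of Lemma 4

**The comparison function.** Consider an auxiliary MDP which, at a pair $p$, stops with payoff $14$ with probability $k(p)=\min\{1,4m(p)\}$ and otherwise follows $\Delta(p)$. The payoff is $1$ in $T$ and $0$ in $R$. Let $W\colon S\to[0,14]$ be its optimal value. By (3) and (2),
$$W(s_0)\le\sup_\pi\big(\Pr\nolimits^\pi[\Diamond T]+56\operatorname{esc}^\pi(m)\big)\le V(s_0)+\varepsilon/4. \tag{6}$$
For each pair $p=(s,a)$, the Bellman equation gives
$$W(s)\ge\Delta(p)\langle W\rangle+k(p)\big(14-\Delta(p)\langle W\rangle\big).$$
If $W(s)<7$, then $k(p)<1$ and $\Delta(p)\langle W\rangle<7$. The last term is then at least $28m(p)$. In particular,
$$W(s)\ge\Delta(p)\langle W\rangle+24m(p)\qquad\text{whenever }W(s)<7. \tag{7}$$

**The potential.** Number the steps consecutively across trials. Call a step *live* if all states of its trial so far, including the current state $s$, satisfy $W<7$. Using the function $U$ at the start of step $t$, set
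$$Y_t=\begin{cases}U(s)-W(s)&\text{if step }t\text{ is live},\\-5&\text{otherwise.}\end{cases}$$
Let $Y_t^+=Y_{t+1}$ if the trial continues after step $t$, and $Y_t^+=0$ if it ends. These variables lie in $[-7,2]$. We also define:

- $g_t\ge0$, the decrease of $\widehat U(y)$ in Line 13, or $0$ if that line is not reached;
- $O_t$, the indicator that step $t$ stores a pair;
- $F_t$, the indicator that step $t$ stores the first pair of some cell;
- $\beta_t=1/(5t^2)$.

We claim that, conditionally on the execution up to Line 8 of step $t$,
$$Y_t\le\mathbb E\big[\,Y_t^++2g_t-5O_t+24F_t\,\big]+3\beta_t. \tag{8}$$

If the step is not live, then $Y_t^+-5O_t\ge-5=Y_t$ for every outcome, because storing a pair ends the trial.

Now let the step be live. Let $p=(s,a)$ be its pair and put $q=\min\{1,d(p,X)\}$. From $U\le2$ and (7),
$$Y_t\le2-24m(p). \tag{9}$$

Suppose that $q<1$. Let $y$ be the nearest stored pair, so that $d(p,y)=q$. Let $g$ and $U'$ be the decrease and the new upper bound that result if the backup at $y$ is performed. Then $\widehat U(y)\le u'+g$, and $U\le U'+g$ everywhere. Hence
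$$U(s)\le\widehat U(y)+3q+\beta_t\le\Delta(y)\langle U'\rangle+2g+3q+3\beta_t.$$
By (7), **E** and (1),
$$W(s)\ge\Delta(y)\langle W\rangle-14q+24m(p).$$
Subtracting gives
$$Y_t\le\Delta(y)\langle U'-W\rangle+2g+17q-24m(p)+3\beta_t. \tag{10}$$

Every successor $s'$ drawn in Line 14 satisfies $U'(s')-W(s')\le Y_t^+$. Indeed, both sides are $0$ if $s'$ is terminal. If $W(s')\ge7$, the left side is at most $-5=Y_t^+$. In the remaining case the next step is live and the two sides are equal.

The step stores $p$ with probability $q$. We average (9) and (10) with weights $q$ and $1-q$, using only (9) if $q=1$. This yields
$$Y_t\le\mathbb E[Y_t^++2g_t]+19q-24m(p)+3\beta_t.$$
If the cell of $p$ already contains a stored pair, then $q\le m(p)$, so $19q-24m(p)\le-5q$. Otherwise $\mathbb E[F_t]=q$, and $19q=-5q+24\,\mathbb E[F_t]$. Since $\mathbb E[O_t]=q$, inequality (8) follows in both cases.

**Summation.** A trial starts only if $U(s_0)-L(s_0)\ge3\varepsilon/4$. Lemma 3 then gives $U(s_0)-V(s_0)\ge3\varepsilon/8$. By (6), the first step of the trial is live and has $Y_t\ge\varepsilon/8$.

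Set $Y_t,Y_t^+,g_t,O_t,F_t$ to $0$ after termination. Let $J_n$ be the number of trials begun in the first $n$ steps, and let $K_n=\sum_{t\le n}O_t$. Telescoping within each trial gives
$$\sum_{t\le n}(Y_t-Y_t^+)\ge\frac\varepsilon8J_n-2,$$
where the term $-2$ accounts for an unfinished last trial.

Each stored upper bound starts at $2$ and stays non-negative, so $\sum_{t\le n}g_t\le2K_n$. Moreover, $\sum_tF_t\le N$ and $\sum_t3\beta_t=\pi^2/10<1$. Taking expectations in (8) and summing, we obtain
$$\mathbb E[K_n]+\frac\varepsilon8\,\mathbb E[J_n]\le24N+3.$$
By monotone convergence, the same inequality holds for the total numbers of stored pairs and trials.

**Length of a trial.** Let $h\colon S\to[0,H]$ be the supremum over strategies of the expected absorption time in $\mathcal M$. It satisfies $h(s)\ge1+\Delta(s,a)\langle h\rangle$. Count $h$ as $0$ once a trial has ended. By **E** and (1), its expectation after any step from $s$ is at most
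$$\Delta(p)\langle h\rangle+Hq\le h(s)-1+Hq.$$
The expected sum of the probabilities $q$ over a trial is at most $1$, since a trial stores at most one pair. Summing over steps shows that each trial has expected length at most $2H$, conditionally on the execution before it. The expected total number of steps is therefore at most $2H\cdot(8/\varepsilon)(24N+3)$. ∎

### A.4 Proof of Lemma 5

Put $n=\Gamma_{\lambda_0}(\varepsilon)$ and $\delta=\varepsilon/(20000H)$. We have $n\ge1$, because $\operatorname{esc}^\pi(\emptyset)=1$. The completion $\overline P$ of $P$ is compact. We identify a tuple $X\in\overline P^{\,n}$ with its set of entries.

**A random set for all strategies.** For a Borel probability measure $\nu$ on $\overline P^{\,n}$, define
$$G(\nu,\pi)=\mathbb E_{X\sim\nu}[\operatorname{esc}^\pi(X)]-\lambda_0(\varepsilon+\operatorname{reg}(\pi)).$$
By **D**, the map $X\mapsto\operatorname{esc}^\pi(X)$ is $H$-Lipschitz in the maximum metric. Hence $G$ is affine and continuous in $\nu$, which ranges over a compact convex set in the weak topology. It is also affine under finite mixtures of strategies.

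Under these conditions, Fan's minimax theorem [11] states that $\min_\nu\sup_\pi G=\sup_\pi\min_\nu G$. The right side is at most $0$ by Definition 1. Fix $\nu$ with $G(\nu,\pi)\le0$ for all $\pi$.

**Median distances.** For $p\in\overline P$, let
$$r(p)=\min\{t\ge0\mid\nu[d(p,X)\le t]\ge\tfrac12\}.$$
The function $r$ is $1$-Lipschitz. Each of the events $d(p,X)\le r(p)$ and $d(p,X)\ge r(p)$ has probability at least $1/2$.

Fix a finite path with $\sigma=\sum_ir(p_i)>0$. Let $w\in[0,1]$ be the fraction of this sum contributed by the indices with $d(p_i,X)\ge r(p_i)$. Then $\mathbb E_\nu[w]\ge1/2$, and
$$\min\Big\{1,\sum\nolimits_id(p_i,X)\Big\}\ge\min\{1,w\sigma\}\ge w\min\{1,\sigma\}.$$
Integrating over $X$ and over paths gives
$$\operatorname{esc}^\pi(r)\le2\lambda_0(\varepsilon+\operatorname{reg}(\pi))\quad\text{for all }\pi. \tag{11}$$

**Rounding.** Choose points $z_1,z_2,\dots$ successively. The point $z_j$ minimizes $r$ on the compact set
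$$\{p\in\overline P\mid d(p,z_i)\ge2r(p)+\delta\text{ for all }i<j\},$$
and we stop when this set is empty.

For $i<j$, we have $r(z_i)\le r(z_j)$ and thus $d(z_i,z_j)>r(z_i)+r(z_j)$. So the closed balls of radius $r(z_j)$ around the points $z_j$ are disjoint. Each ball meets $X$ with probability at least $1/2$, and $X$ meets at most $n$ of them. The construction therefore stops with a set $Z$ of at most $2n$ points. At that time, $d(p,Z)\le2r(p)+\delta$ for every $p$.

**The partition.** Put $\varphi(p)=d(p,Z)+\delta$ and $J=\lceil\log(1/\delta)\rceil$. Assign each pair to its nearest point of $Z$, breaking ties by index. For $z\in Z$ and $0\le j<J$, the pairs assigned to $z$ with
$$2^j\delta\le\varphi(p)<2^{j+1}\delta$$
form one cell, which we call a *ring*. All remaining pairs form one further cell. There are at most $2nJ+1$ cells.

A ring has diameter at most $2^{j+2}\delta$, which is at most $4\varphi(p)$ for each of its pairs $p$. On the remaining cell, $m\le1\le\varphi$. Hence $m\le4\varphi\le8r+8\delta$ everywhere. By (11) and **D**,
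$$\operatorname{esc}^\pi(m)\le16\lambda_0(\varepsilon+\operatorname{reg}(\pi))+8\delta H\le0.0044\,(\varepsilon+\operatorname{reg}(\pi)).$$
Since $0.0044<1/224$, condition (2) holds. ∎

### A.5 Proof of Corollary 7

**(a)** In a Markov chain the regret is $0$, so $\Gamma_\lambda(\varepsilon)$ depends only on the product $\lambda\varepsilon$. With $\varepsilon'=(1-\rho)\varepsilon/8000$, Theorem 2 gives
$$1\le\Gamma_{\lambda_0}(\varepsilon)=\Gamma_{2/(1-\rho)}(\varepsilon')\le\operatorname{Opt}(\varepsilon').$$
The claim follows from Theorem 6.

**(b)** Let $\eta=1-\sup_PQ$, and let $X$ be the query set of a run attaining $\operatorname{Opt}(\varepsilon)$. This set is non-empty, since without a query the value could be either $0$ or $1$. Let $Z$ be the union of $X$ and a fixed finite $(1/H)$-net of $P$. Then $|Z|\le c_1\operatorname{Opt}(\varepsilon)$, with $c_1$ independent of $\varepsilon$.

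Split the sum $\sum_id(p_i,Z)$ at the first index where its partial sums exceed $1$. The terms before that index contribute at most $\operatorname{esc}^\pi(Z)$ in expectation. The index exists with probability at most $\operatorname{esc}^\pi(Z)$. Given the history up to it, the remaining terms, including the current one, have expected sum at most $H\cdot(1/H)=1$. By Theorem 2,
$$\mathbb E^\pi\Big[\sum\nolimits_id(p_i,Z)\Big]\le2\operatorname{esc}^\pi(Z)\le2\lambda_1(\varepsilon+\operatorname{reg}(\pi)).$$

Form rings around $Z$ as in Appendix A.4, now with $\delta=\varepsilon/H$. Since $\delta\le\varphi\le2/H$, at most $1+\log(2/\varepsilon)$ rings per centre cover all of $P$.

Put $\theta=1/(224(2\lambda_1+1))$. In a finite-dimensional normed space, each ring can be split into at most $c_2$ Borel pieces whose diameter is at most $\theta/4$ times its own. Here $c_2$ depends only on $\theta$ and the dimension. The resulting mesh satisfies $m\le\theta\varphi$, so
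$$\operatorname{esc}^\pi(m)\le\theta\big(2\lambda_1(\varepsilon+\operatorname{reg}(\pi))+\delta H\big)\le(\varepsilon+\operatorname{reg}(\pi))/224.$$
Lemma 4 now applies with $N\le c_1c_2\operatorname{Opt}(\varepsilon)\big(1+\log(2/\varepsilon)\big)$. ∎
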